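\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tg}{\tilde g}
\newcommand{\Lid}{\Lambda_{\mathrm{id}}}
\newcommand{\Lct}{\Lambda_{\mathrm{ct}}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Decreasing streaming sums up to log log factors,\\ and optimal space for the frequency negative moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $g$ be nonnegative and nonincreasing, and let $f$ be the frequency vector of a stream of at most $m$ insertions from $[n]$. Braverman and Chestnut determined the space needed to $(1\pm\eps)$-approximate $\sum_{f_d\neq0}g(f_d)$ up to a factor $O(\eps^{-1}\log m)$. We reduce this factor to $O((\log\log m)^2)$ for every such $g$ and every small $\eps\geq n^{-1/2}$, allowing absolute constant factors in $\eps$ and $m$. The answer is the value of an explicit optimization problem. For the negative moments $F_p$, $p<0$, we close the gap completely, for all $n\leq m$ and all small $\eps$. For example, when $n\geq\sqrt m/\eps$ the space complexity of $F_{-1}$ is $\Theta(\sqrt m/\eps)$ bits. For $\eps\geq m^{-0.49}$, deletions raise it by a factor $\Theta(\log m)$. We also determine the optimal size of a universal insertion-only sketch.
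\end{abstract}

\section{Introduction}

An \emph{insertion-only stream} is a sequence of at most $m$ items from $[n]$, and the frequency $f_d$ is the number of times that $d$ occurs in it. In a \emph{turnstile stream} each update adds an arbitrary integer to one frequency, and $m$ bounds the $L^1$ norm of the final vector. We study one-pass approximation of
\[g(f)=\sum_{d\in\supp(f)}g(|f_d|)\]
for nonnegative, nonincreasing $g$. The main examples are the negative moments $F_p$, where $g(x)=x^p$ and $p<0$.

Braverman and Chestnut~\cite{BC} introduced this problem together with a parameter $\sigma$, the largest support of a vector with $\|f\|_1\leq m$ and $g(f)\leq g(1)/\eps$. They proved that $\Omega(\sigma)$ bits are necessary and that $O(\eps^{-1}\sigma\log m+\log^2n)$ bits suffice for insertion-only streams. Their algorithm samples the support and stores the name and the frequency of each sampled item.

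The factor $\eps^{-1}$ between these bounds is a matter of finding the right sample size. The logarithm is a more serious obstacle. We will see that a threshold function needs logarithmically many bits for each sampled item, while a negative moment needs only $O(1)$. A sharper characterization must therefore say how much of a name and how much of a count has to be remembered, and its algorithm must work with names that collide and counts that are wrong. This paper gives such a characterization.

Section~\ref{sec:results} states the general results and Section~\ref{sec:moments} treats the negative moments. The lower and upper bounds are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}, and Section~\ref{sec:universal} concerns universal sketches. The remaining proofs are in the appendices.

\subsection{Preliminaries}

Following~\cite{BC}, we call $g$ \emph{decreasing} if it is nonnegative and nonincreasing on the positive integers. We normalize $g(1)=1$ and put $g(0)=0$ and $g(-x)=g(x)$. Logarithms are binary. Throughout, $2\leq n\leq m$, $m$ is sufficiently large, and $\eps\leq\eps_0$ for a small absolute constant $\eps_0$.

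An approximation algorithm must succeed with probability $2/3$ on every valid stream. It makes one pass unless we say otherwise. It knows $\eps,m,n$, has an oracle for $g$, and may toss fresh coins. Its space is the worst-case number of bits that it keeps between updates, including all hash seeds. We do not charge for time or for scratch work within an update or the final evaluation.

Let $\calF=\{f\in\mathbb{Z}_{\geq0}^n:\|f\|_1\leq m\}$. For $r\in[n]$ define
\[\eta(r)=\min\{g(f):f\in\calF,\ |\supp(f)|=r\},\qquad \tau=\max\{r\in[n]:\eta(r)\leq\eps^{-2}\}.\]
Thus $\tau$ is $\sigma$ evaluated at accuracy $\eps^2$. For the input vector we write
\[s=|\supp(f)|,\qquad G=g(f),\qquad Q=\sum_dg(f_d)^2\leq\min\{G,G^2\}.\]
The first two parts of the next lemma are variants of observations in~\cite{BC}.

\begin{lemma}\label{lem:eta}
(a) $\eta(r)/r$ is nondecreasing and at most $1$.
(b) $r\,g(\lfloor2m/r\rfloor)\leq2\eta(r)$.
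(c) If $s>\tau$ then $s\leq2\tau\eps^2G$. In all cases $sQ\leq2\tau G^2$.
\end{lemma}
\begin{proof}
For (a), deleting the smallest positive coordinate of a vector cannot increase the average of $g$ over its support. For (b), at least half of $r$ positive coordinates are at most $2m/r$. If $s>\tau$ then $G/s\geq\eta(\tau+1)/(\tau+1)>\eps^{-2}/(2\tau)$. The last claim follows from this and $Q\leq G$ when $s>\tau$, and from $Q\leq G^2$ otherwise.
\end{proof}

Part (a) also gives $\sigma\leq\tau\leq2\sigma/\eps$ and $\tau\geq\min\{n,\lfloor\eps^{-2}\rfloor\}$.

\subsection{Our results}\label{sec:results}

The parameter $\tau$ is the right sample size. The cost of telling items apart is
\[\Lid=\max_{r\in[n]}\ r\log\min\left\{\frac nr,\ \frac1{\eps^2(1+\eta(r))}\right\}.\]
For the cost of counting, call a tuple $(r,t,x,w)$ of positive integers \emph{steep} if $t\leq r\leq n$, $tx\leq m$, and
\begin{equation}\label{eq:steep}
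\sqrt t\,\bigl(g(x)-g(x+w)\bigr)>\eps\bigl(t\,g(x)+\eta(r)\bigr).
\end{equation}
Informally, random errors of size $w$ in $t$ frequencies near $x$ are visible against a background of $r$ items. Put
\[\Lct=\max_{(r,t,x,w)\text{ steep}}r\log\frac{\min\{x,m/r\}}{w\log m},\qquad
\Lambda=\max\{\tau,\ \log n,\ \Lid,\ \Lct\},\]
where an empty maximum is $0$. Only tuples with $w\leq m$ matter, so $\Lambda$ can be computed from $g(1),\ldots,g(2m)$ before the stream begins.

In the next two theorems, $C$ and the hidden constants are absolute.

\begin{theorem}\label{thm:lower}
Let $g$ be decreasing and $\eps\geq n^{-1/2}$. Every $(1\pm\eps/C)$-approximation algorithm for $g(f)$ on insertion-only streams of length at most $Cm$ uses $\Omega(\Lambda)$ bits.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $g$ be decreasing. There is a $(1\pm C\eps)$-approximation algorithm for $g(f)$ on insertion-only streams of length at most $m$ that uses $O(\Lambda(\log\log m)^2)$ bits.
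\end{theorem}

We do not know how much of the factor $(\log\log m)^2$ is necessary in general. For the negative moments, Theorem~\ref{thm:moments} removes both this factor and the rescaling of $\eps$ and $m$.

Both upper bounds come from Algorithm~\ref{alg}. It takes a power of two $u$, a guess that is meant to satisfy $128s\leq u\leq512s$. Each level $r$ has an integer precision $b_r\geq1$ and a type of counter, which we choose later. A counter that has received $x$ increments returns a \emph{value}, intended to be near $g(x)$. All the random functions are independent of one another.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State Let $R$ be the smaller of $u$ and the least power of two that is at least $512\tau$. The levels are $r=R,R/2,\ldots,2$.
\State Draw a pairwise independent sample $W_R\subseteq[n]$ at rate $R/u$. For each level draw pairwise independent uniform signs $\xi_r(d)$, and let $W_{r/2}=\{d\in W_r:\xi_r(d)=-1\}$.
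\State If $r2^{b_r}<n$, level $r$ \emph{hashes}: it assigns the items of $W_r$ to $r2^{b_r}$ cells pairwise independently. Otherwise each item has its own cell.
\State In each nonempty cell keep one counter for all updates to that cell, and the sign $\xi_r(d)$ of the first item $d$ that arrived there.
\State Output $\sum_r\frac ur\sum_{\text{nonempty cells of level }r}(\text{sign})\cdot(\text{value})$.
\end{algorithmic}
\caption{The multilevel sketch for the guess $u$.}\label{alg}
\end{algorithm}

Large levels are stored crudely and small levels accurately. The values in a crude level may be badly biased. However, each error is multiplied by a sign that is independent of it, so collisions and miscounts contribute only variance.

A single sketch that serves many functions cannot always be this small. Recall from~\cite{BC} that a sketch is \emph{universal} for a class of pairs $(g,\eps)$ if, for each pair, it yields a $(1\pm\eps)$-approximation to $g(f)$ with probability $2/3$.

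\begin{theorem}\label{thm:universal}
Let $D\in[n]$. The class of pairs $(g,\eps)$ with $\tau\leq D$ has a universal insertion-only sketch of $O(D\log(2m/D))$ bits, and this is optimal for $D\geq2\eps_0^{-2}$. It has a universal turnstile sketch of $O(D\log(2n/D)\log m)$ bits.
\end{theorem}

Finally, Appendix~\ref{app:passes} raises the $k$-pass lower bound of~\cite{BC} from $\Omega(\sigma/k)$ to $\Omega(\tau/k)$.

\subsection{Background}

The study of frequency moments goes back to Alon, Matias, and Szegedy~\cite{AMS}. For negative moments and general decreasing sums, the bounds of~\cite{BC} are the best that we know of in the literature. Braverman, Chestnut, Woodruff, and Yang~\cite{BCWY} later decided, for nearly all functions $g$, whether subpolynomial space suffices. Their notion of predictability, like our steepness, measures local variation, but their classification does not see logarithmic factors.

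The closest algorithm is due to Chen, Indyk, and Woodruff~\cite{CIW}, who extend the optimal distinct elements sketch of Kane, Nelson, and Woodruff~\cite{KNW}. With $O(\eps^{-2}+\log n)$ bits they estimate, to within $\pm\eps s$, the number of items of each frequency up to a constant. They spend $O(1)$ bits per sampled item by allowing hash collisions and then inverting their effect. Our problem involves unbounded frequencies and sums far smaller than $s$, and we treat collisions differently.

Correcting many cheap estimates with a few expensive ones is the multilevel Monte Carlo method; see Giles~\cite{Giles} and Rhee and Glynn~\cite{RG}. The signed telescoping sum over nested samples appears in the recursive sketch of Braverman and Ostrovsky~\cite{BO}, where it is applied to heavy hitters. We apply it to cells whose items have no stored names. Our counter is a variant of that of Morris~\cite{Morris}, whose optimal form for relative error is analyzed by Nelson and Yu~\cite{NY}.

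Our lower bounds combine augmented indexing~\cite{MNSW} with anticoncentration in the style of the Gap-Hamming problem~\cite{IW}. Pagh, St\"ockel, and Woodruff~\cite{PSW} prove related one-way bounds for the size of a set intersection. The multipass bound, and nothing else, relies on the gap-majority lemma of Sawettamalya and Yu~\cite{SY}.

\section{The frequency negative moments}\label{sec:moments}

Fix $a>0$ and let $g(x)=x^{-a}$. Constants in statements about $F_{-a}$ may depend on $a$. Put
\[T=(m^a/\eps^2)^{1/(1+a)},\qquad\rho=T/n.\]
Jensen's inequality and the vector with $r$ coordinates equal to $\lfloor m/r\rfloor$ give
\begin{equation}\label{eq:jensen}
(r/T)^{1+a}\leq\eps^2\eta(r)\leq2^a(r/T)^{1+a}.
\end{equation}
Hence $\tau=\Theta(\min\{n,T\})$.

\begin{theorem}\label{thm:moments}
Let $m^{-1/2}\leq\eps\leq\eps_0$. The space complexity of $(1\pm\eps)$-approximating $F_{-a}$ in insertion-only streams is
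\[\Theta(T)\quad\text{if }n\geq T,\qquad\qquad
\Theta\bigl(n\log\min\{2\rho,\ \eps^{-1}\log2\rho\}\bigr)\quad\text{if }n<T.\]
If $n\geq T$ and $\eps\geq m^{-1/2+\gamma}$ for a fixed $\gamma>0$, the turnstile space complexity is $\Theta(T\log m)$.
\end{theorem}

At $\eps=m^{-1/2}$ the insertion-only bound is $\Theta(n\log(2m/n))$. This is enough to store $f$, so it is also the complexity for every smaller $\eps$. The proof is in Appendix~\ref{app:moments}. The table shows the case $F_{-1}$ with $n\geq T$, where $M\geq n$ bounds the intermediate frequencies.

\begin{center}
\begin{tabular}{l|ccc}
&lower bound in~\cite{BC}&upper bound in~\cite{BC}&Theorem~\ref{thm:moments}\\\hline
insertion-only&$\eps^{-1/2}\sqrt m$&$\eps^{-3/2}\sqrt m\log M$&$\Theta(\eps^{-1}\sqrt m)$\\
turnstile&$\eps^{-1/2}\sqrt m$&$\eps^{-3/2}\sqrt m\log^2n\log M$&$\Theta(\eps^{-1}\sqrt m\log m)$
\end{tabular}
\end{center}

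\section{Lower bounds for decreasing streaming sums}\label{sec:lower}

Our reductions use $r$ copies of a \emph{gadget}, placed on disjoint sets of items. A gadget has an alphabet $\Sigma$ with $|\Sigma|\geq2$, a length $h\geq1$, and three kinds of streams:
\begin{itemize}
\item an \emph{opening} for each word $\alpha\in\Sigma^h$;
\item one fixed \emph{idle} continuation;
\item for each position $k$ and prefix $\alpha_{<k}$, a possibly random continuation called the \emph{probe}.
\end{itemize}
Let $I(\alpha)$ be the gadget's contribution to the sum after the opening of $\alpha$ and the idle continuation. Let $P_k(\alpha)$ be its contribution when the probe for $(k,\alpha_{<k})$ is used instead. Alice runs the algorithm on $r$ openings and sends its state to Bob, who continues each copy.

The first lemma is the usual augmented indexing bound.

\begin{lemma}\label{lem:index}
Suppose that probing any one copy at any position $k$, with the others idle, gives a valid stream whose approximate value determines the $k$th symbol of that copy. Then the algorithm uses $\Omega(rh\log|\Sigma|)$ bits.
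\end{lemma}
\begin{proof}
Choose all symbols independently and uniformly. By Fano's inequality the state has $\Omega(\log|\Sigma|)$ bits of information about each symbol, given the earlier ones. Apply the chain rule.
\end{proof}

The second applies when a single probe is too weak to be noticed. It is proved in Appendix~\ref{app:probe}.

\begin{lemma}\label{lem:probe}
Let $1\leq t\leq r$ and $1/(2t)\leq\pi\leq1$. Suppose that the stream is valid whenever at most $10^4t$ copies are probed and the rest are idle. Suppose also that for each $k$ there are $\delta,H>0$ such that
\begin{enumerate}
\item[(i)] $rI(\alpha)+t\,EP_k(\alpha)\leq H$ for all $\alpha$;
\item[(ii)] if $\alpha,\alpha'$ first differ at $k$, then with probability at least $\pi$ over their common probe,
$|P_k(\alpha)-I(\alpha)-P_k(\alpha')+I(\alpha')|\geq\delta$;
\item[(iii)] $\delta\sqrt{\pi t}\geq10^4\eps'H$.
\end{enumerate}
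Then every $(1\pm\eps')$-approximation algorithm uses $\Omega(rh\log|\Sigma|)$ bits.
\end{lemma}

Our first gadget adapts the reduction of~\cite{BC}. The \emph{membership gadget} with parameters $K,y$ has $K$ items, $\Sigma=[K]$, and $h=1$. The opening inserts item $\alpha$ exactly $y$ times, and the idle continuation is empty. The probe inserts each element of a uniformly random $A\subseteq[K]$ once. Then $I=g(y)$, $P_1\leq K$, and
\[P_1(\alpha)-I(\alpha)=|A|-\mathbf 1[\alpha\in A]\bigl(1+g(y)-g(y+1)\bigr).\]
So (ii) holds with $\delta=1$ and $\pi=1/2$.

\begin{lemma}\label{lem:tau}
Every $(1\pm\eps)$-approximation algorithm for insertion-only streams of length at most $m$ uses $\Omega(\tau+\log n)$ bits.
\end{lemma}
\begin{proof}
Let $c$ be a small constant, with $\eps_0^2\leq c$. For the bound $\Omega(\tau)$ we may assume $c\tau\geq1$. Take $r=\lfloor c\tau\rfloor$ membership gadgets with $K=2$ and $y=\lfloor2m/\tau\rfloor$, and let $t=\min\{r,\lfloor c\eps^{-2}\rfloor\}$. They use at most $n$ items and $4cm$ insertions. Lemma~\ref{lem:eta}(b) gives
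\begin{equation}\label{eq:background}
rg(y)\leq\min\{r,2c\eps^{-2}\}.
\end{equation}
This is at most $4t$, so (i) holds with $H=6t$. Condition (iii) holds with $\eps'=\eps$ because $\eps\sqrt t\leq\sqrt c$.

For $\Omega(\log n)$ we argue as in~\cite{AMS}. Take $2^{\Omega(n)}$ sets of size $r=\lfloor n/2\rfloor$ such that any two share at most $3r/4$ items. Each player inserts one of them. The sum is $rg(2)$ if the sets are equal, and at least $rg(2)+r/4$ otherwise. Equality on $2^{\Omega(n)}$ inputs needs $\Omega(\log n)$ bits of communication with private coins~\cite{KN}.
\end{proof}

\begin{lemma}\label{lem:steep}
Under the hypotheses of Theorem~\ref{thm:lower}, let $(r,t,x,w)$ be steep and suppose that $K=\min\{x,m/r\}/(w\log m)>1$. Then the algorithm uses $\Omega(r\log K)$ bits.
\end{lemma}
\begin{proof}
Write $\eta=\eta(r)$. From~\eqref{eq:steep},
\begin{equation}\label{eq:conseq}
\eps\sqrt t<1,\qquad\sqrt t\,g(x)>\eps\eta,\qquad g(x)>\eps^2\eta.
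\end{equation}
In particular $r\leq\tau$. If $K<256\max\{1,1/(\eps^2r)\}$, then $r\log K\leq8r+\eps^{-2}$. This is $O(\tau)$ because $\eps^{-2}\leq n$, and Lemma~\ref{lem:tau} applies. So assume that $K\geq256\max\{1,1/(\eps^2r)\}$.

Let $h=\lfloor\frac12\log_3K\rfloor$, let $w_k=3^kw$ for $0\leq k<h$, and let $B=3^hw$. Then
\[B\leq\frac{\min\{x,m/r\}}{\sqrt K\log m}.\]
The gadget has one item. The opening of a binary word inserts it $\sum_k2w_k\alpha_k<B$ times. Positions are ordered from the most significant to the least.

\emph{The idle continuation.} Let $y=\lfloor2m/r\rfloor$. The interval $[y,2y]$ contains at least $\sqrt K$ consecutive windows of length $B$. On one of them, $[z,z+B]$, the function $g$ falls by at most $g(y)/\sqrt K$. The idle continuation is $z$ insertions. By Lemma~\ref{lem:eta}(b),
\begin{equation}\label{eq:idle}
rI(\alpha)\leq2\eta,\qquad|I(\alpha)-I(\alpha')|\leq\frac{2\eta}{r\sqrt K}\leq\frac{\eps\eta}{8\sqrt t}.
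\end{equation}

\emph{The probes.} Let $J=\lceil\log m\rceil+5$, and note that $x-(J+1)w_k\geq B$. Call position $k$ \emph{tame} if $g(x-(j+1)w_k)\leq2g(x-jw_k)$ for some $0\leq j<J$. In that case take the least such $j$, and otherwise take $j=J$. Put $x_k=x-jw_k$. The probe makes $x_k-w_k-\sum_{i>k}2w_i\alpha_i$ insertions, which is a nonnegative number. The less significant digits contribute less than $w_k$. So the final frequency lies in $[x_k-w_k,x_k]$ if $\alpha_k=0$, and is at least $x_k+w_k$ if $\alpha_k=1$.

An idle copy has frequency at most $5m/r$ and a probed copy at most $2x$. Since $tx\leq m$, a stream with at most $10^4t$ probes has length at most $Cm$. Either at least $h/2$ positions are tame or at least $h/2$ are not. We keep the positions of the larger class and fix the other digits to zero.

If $k$ is not tame, then $g(x_k)>2^Jg(x)\geq32\eta$ by~\eqref{eq:conseq} and $m\eps^2\geq1$. Also $g(x_k+w_k)<g(x_k)/2$. With one copy probed, the sum is at least $g(x_k)$ if the digit is $0$ and at most $\frac9{16}g(x_k)$ if it is $1$. So Lemma~\ref{lem:index} handles this class.

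If $k$ is tame, put $\delta_k=g(x_k)-g(x_k+w_k)$. We claim that
\[\sqrt t\,\delta_k>\tfrac\eps4\bigl(tg(x_k)+\eta\bigr).\]
For $j=0$ this follows from~\eqref{eq:steep}. For $j>0$, minimality gives $\delta_k>g(x_k)/2$, and by~\eqref{eq:conseq} the number $\sqrt t\,g(x_k)$ exceeds both $\eps tg(x_k)$ and $\eps\eta$. This proves the claim. Tameness gives $P_k\leq2g(x_k)$. In view of~\eqref{eq:idle}, Lemma~\ref{lem:probe} applies with $\pi=1$, $\delta=\delta_k/2$, $H=2\eta+2tg(x_k)$, and $\eps'=\eps/C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemmas~\ref{lem:tau} and~\ref{lem:steep} cover every term but $\Lid$. Fix $r$, write $\eta=\eta(r)$, and let $\mu=\min\{n/r,\,1/(\eps^2(1+\eta))\}$. We may assume $\mu>1$, which implies $r\leq\tau$. If $\mu<4$, Lemma~\ref{lem:tau} suffices.

Otherwise take $r$ membership gadgets with $K=\lfloor\sqrt\mu\rfloor$ and $y=\lfloor2m/r\rfloor$. They use at most $n$ items and $3m$ insertions. Let $t=\max\{1,\lceil\eta\rceil\}\leq r$. Condition (i) holds with $H=2tK$. Since $K\sqrt t\leq\sqrt{\mu(1+\eta)}\leq1/\eps$, condition (iii) holds with $\eps'=\eps/C$. Lemma~\ref{lem:probe} gives $\Omega(r\log\mu)$.
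\end{proof}

\section{Correctness of the algorithm}\label{sec:upper}

We first analyze Algorithm~\ref{alg} with arbitrary counters. Their target is a nonincreasing function $\tg$ on $[m]$ with $0\leq\tg\leq2g$. Suppose that a counter of level $r$, given $x\in[m]$ increments, has the following properties.
\begin{itemize}
\item It never occupies more than $O(b_r+rx/m)$ bits.
\item Its value $V$ satisfies $E(V-\tg(x))^2\leq e_r(x)$.
\item If the level hashes, then $0\leq V\leq\tg(x)$.
\end{itemize}
Counters use independent coins, and their parameters may depend on $u$. Sums over $d$ below are restricted to $\supp(f)$. Define
\[\calE_r=\sum_de_r(f_d)+\mathbf 1[\text{level $r$ hashes}]\,2^{-b_r}Q.\]

\begin{proposition}\label{prop:main}
Suppose that $\sum_r(u/r)\calE_r=O(\eps^2G^2)$ whenever $128s\leq u\leq512s$. Then, without knowing $s$, one can compute $\tg(f)\pm O(\eps G)$ with probability $0.9$ using
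\[O\Bigl(\max_{u\leq512n}\sum_rrb_r+\log n\log2\tau\Bigr)\text{ bits.}\]
\end{proposition}
\begin{proof}
We output $0$ on the empty stream, so let $s\geq1$ and fix $u\in[128s,512s]$. Membership in $W_r$ is pairwise independent with rate $r/u$. For $d\in W_r$, let $U_{r,d}$ be the value of its cell if $d$ arrived there first, and $0$ otherwise. Write $\tg(W)=\sum_{d\in W}\tg(f_d)$. Since $\sum_{d\in W_r}\xi_r(d)\tg(f_d)=\tg(W_r)-2\tg(W_{r/2})$, the output equals
\[\frac uR\,\tg(W_R)-u\,\tg(W_1)+Z,\qquad Z=\sum_r\frac ur\sum_{d\in W_r}\xi_r(d)\bigl(U_{r,d}-\tg(f_d)\bigr).\]

The first term has mean $\tg(f)$, and it is exact if $R=u$. If $R<u$ then $s>\tau$, and by Lemma~\ref{lem:eta}(c) its variance is at most $4Qu/R\leq4Gs/\tau\leq8\eps^2G^2$. The second term vanishes except with probability $s/u\leq1/128$.

The set $W_r$ and the variables $U_{r,d}$ do not depend on $\xi_r,\xi_{r/2},\ldots$. So the terms of $Z$ are orthogonal: for two terms of one level use pairwise independence, and for two different levels average over the sign of the smaller level. Now condition on $d\in W_r$. If $d$ is alone in its cell, its mean squared error is at most $e_r(f_d)$. It shares a cell only if the level hashes, and then with probability at most $s(r/u)/(r2^{b_r})\leq2^{-b_r}$. In that event $0\leq U_{r,d}\leq\tg(f_d)$, because extra increments only lower $\tg$. Therefore
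\[EZ^2\leq4\sum_r(u/r)\calE_r=O(\eps^2G^2).\]
By Chebyshev's inequality the output is $\tg(f)\pm O(\eps G)$ with probability $0.97$.

To remove the knowledge of $s$, run all guesses $128\leq u\leq512n$ together. Whenever their total size exceeds a large constant times the claimed bound, discard the smallest remaining guess. Independently, compute $\hat s\in[s,2s]$ with probability $0.99$ in $O(\log n)$ bits~\cite{KNW}. At the end use the guess in $[128\hat s,256\hat s)$. The guesses share their seeds, truncating hash values as needed, so the seeds take $O(\log n\log2\tau)$ bits.

It remains to show that the guesses $u\geq128s$ survive. A set of $k$ nonempty cells among at most $r2^{b_r}$ can be encoded in $O(1+kb_r+\sqrt{kr})$ bits, because $\binom Nk\leq(eN/k)^k$. Suppose that level $r$ receives $v$ distinct items and $X$ updates in the whole stream. Then at all times it occupies
\[O\bigl(1+vb_r+\sqrt{vr}+rX/m\bigr)\]
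bits. As $Ev=rs/u$ and $EX\leq mr/u$, the expectation of this bound is $O(1+rb_r\sqrt{s/u}+r^2/u)$. Sum over the levels and over $u\geq128s$. The three terms give $O(\log n\log2\tau)$, $O(\max_u\sum_rrb_r)$, and $O(\tau)$. The last is absorbed by the second, since the largest guess has $R\geq\tau$. By Markov's inequality, with probability $0.99$ these guesses always fit together, and then none is discarded.
\end{proof}

We need a counter whose error is relative for small counts and absolute for large ones. It is constructed in Appendix~\ref{app:counter}.

\begin{lemma}\label{lem:counter}
Fix a constant $A>0$. For $N\geq4$, $Y\geq1$, and $0<\kappa\leq1/2$ there is a counter whose estimate $z_x$ after $x$ increments satisfies, with probability at least $1-N^{-A}$,
\[|z_x-x|\leq\kappa\min\{x,Y\}\quad\text{for all }x\leq N.\]
The estimate climbs a fixed increasing sequence, advancing with a probability that depends only on its current position, and $z_1=1$. An estimate $z\leq2N$ occupies $O(\log\kappa^{-1}+\log\log N+\log(1+z/Y))$ bits.
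\end{lemma}

A jump of relative size $\eps$ in $g$ is harmless as a bias, but $Z$ would amplify it. We therefore smooth such jumps away. Let $\ell_0=1$, and let $\ell_{i+1}$ be the least $\ell\leq m$ with $g(\ell)<(1-2\eps)g(\ell_i)$, or $\infty$ if there is none. On $[\ell_i,\ell_{i+1})$ let $\tg$ follow the line from
\[(\ell_i,\ g(\ell_i))\quad\text{to}\quad\bigl(\ell_{i+1},\ \max\{g(\ell_{i+1}),(1-4\eps)g(\ell_i)\}\bigr),\]
and on the last interval let $\tg=g(\ell_i)$. Then $\tg$ is nonincreasing and $|\tg-g|\leq5\eps g$ on $[m]$.

\begin{lemma}\label{lem:smooth}
Let $r'\in[n]$, $\eta'=\eta(r')$, $\beta>\Lambda/r'$, and $\omega(x)=2^{-\beta}\min\{x,m/r'\}/\log m$. If $1\leq x\leq x'\leq m$ are integers with $x'-x\leq\omega(x)/\log m$, then
\[\bigl(\tg(x)-\tg(x')\bigr)^2=O(\eps^2)\left(\frac{g(x)^2}{\log^2m}+g(x)\eta'+\eta'^2\Bigl(\frac1{r'}+\frac xm\Bigr)\right).\]
\end{lemma}
\begin{proof}
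A steep tuple $(r',t,z,w)$ with $w\leq\omega(z)$ would give $\Lct\geq r'\beta>\Lambda$. So for integers $z\in[m]$, $0\leq w\leq\omega(z)$, and $1\leq t\leq\min\{r',m/z\}$,
\begin{equation}\label{eq:flat}
g(z)-g(z+w)\leq\eps\bigl(\sqrt t\,g(z)+\eta'/\sqrt t\bigr).
\end{equation}
Assume $x'>x$, so that $\omega(x)\geq1$. Let $z^*$ be the first point of $[x,x']$ with $g(z^*)\leq\eta'$, or $x'$ if there is none.

Consider $x\leq z<z^*$, with $z\in[\ell_i,\ell_{i+1})$. If $\ell_{i+1}=\infty$ then $\tg(z)=\tg(z+1)$. Otherwise, \eqref{eq:flat} with $t=w=1$ gives $g(z+1)\geq(1-2\eps)g(z)\geq(1-4\eps)g(\ell_i)$. Hence $\tg(z)$ and $\tg(z+1)$ lie on the same line, even when $z+1=\ell_{i+1}$. Applying~\eqref{eq:flat} at $\ell_i$ with $t=1$ shows that $\ell_{i+1}-\ell_i>\omega(\ell_i)$. Also $\ell_{i+1}-\ell_i>z-\ell_i\geq\omega(z)-\omega(\ell_i)$. Thus the interval is longer than $\omega(z)/2\geq\omega(x)/2$, and
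\[\tg(z)-\tg(z+1)\leq8\eps g(\ell_i)/\omega(x)\leq16\eps g(x)/\omega(x).\]
Summing over $z$ gives $\tg(x)-\tg(z^*)\leq16\eps g(x)/\log m$.

Nothing remains unless $z^*<x'$ and $v=g(z^*)>0$. In that case $v\leq\min\{\eta',g(x)\}$. Use~\eqref{eq:flat} at $z^*$ with $t=\lfloor\min\{\eta'/v,\,r',\,m/z^*\}\rfloor\geq1$ to get
\[\bigl(g(z^*)-g(x')\bigr)^2\leq\frac{4\eps^2\eta'^2}t\leq8\eps^2\Bigl(v\eta'+\frac{\eta'^2}{r'}+\frac{\eta'^2z^*}m\Bigr).\]
Here $z^*\leq2x$. Replacing $g$ by $\tg$ changes the difference by at most $10\eps v$, and $v^2\leq g(x)\eta'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $L=\lceil\log\log m\rceil$. Levels with $r\leq\Lambda/\log m$ use $b_r=\lceil\log m\rceil$ and exact counters that return $\tg(x)$. They have $\calE_r=0$ and contribute $O(\Lambda)$ to $\sum_rrb_r$.

There are $O(L)$ other levels, since $R\leq1024\Lambda$. For such a level put
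\[r'=\Bigl\lceil\frac r{512L}\Bigr\rceil,\qquad\eta'=\eta(r'),\qquad\beta=\lfloor\Lambda/r'\rfloor+1,\qquad b_r=\beta+2L.\]
Then $rb_r=O(L\Lambda)$, so $\sum_rrb_r=O(L^2\Lambda)$. Moreover $\log n\log2\tau=O(\tau+\log n\log\log 2n)=O(L\Lambda)$, as one sees by comparing $\tau$ with $\log^2n$.

Use Lemma~\ref{lem:counter} with $A=10$, $N=m$, $Y=m/r'$, and $\kappa=2^{-\beta}/(3\log^2m)$. From the estimate $z$, find the largest $x'\in[m]$ with $|z-x'|\leq\kappa\min\{x',Y\}$ and return $\tg(x')$. If the counter does not fail, it occupies $O(b_r+rx/m)$ bits and
\[0\leq x'-x\leq3\kappa\min\{x,Y\}=\omega(x)/\log m.\]
For the analysis, replace each failed counter by one that returns $\tg(x)$ and takes no space. There are $O(n\log^2n)$ counters, so this changes the execution with probability at most $0.01$. The modified counters have the three required properties, with $e_r$ given by Lemma~\ref{lem:smooth}.

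Let $128s\leq u\leq512s$. Then $r'\leq s$, and so $\eta'\leq r'G/s$ by Lemma~\ref{lem:eta}(a). Hence
\[\sum_de_r(f_d)=O(\eps^2)\Bigl(\frac Q{\log^2m}+G\eta'+\eta'^2\Bigl(\frac s{r'}+1\Bigr)\Bigr)=O(\eps^2)\Bigl(\frac Q{\log^2m}+G\eta'\Bigr).\]
If the level hashes, then $2^\beta<n/r'$. Since $r'\beta>\Lid$, this forces $2^{-\beta}<\eps^2(1+\eta')$, and so $2^{-b_r}Q$ obeys the same bound. Finally, Lemma~\ref{lem:eta}(c) and $r>\tau/\log m$ give the first of the inequalities
\[\frac ur\cdot\frac Q{\log^2m}\leq\frac{1024\,G^2}{\log m},\qquad
\frac ur\,G\eta'\leq\frac{512r'}rG^2\leq\Bigl(\frac1L+\frac{512}r\Bigr)G^2.\]
Both sum to $O(G^2)$ over the $O(L)$ levels. Proposition~\ref{prop:main} applies, and $|\tg(f)-G|\leq5\eps G$.
\end{proof}

\section{Universal sketches}\label{sec:universal}

The universal sketch is the sample of~\cite{BC}, with a smaller size and a tighter encoding. Use one pairwise independent hash function to define samples $V_i\subseteq[n]$ of rate $2^{-i}$. Let $i^*$ be the largest $i\geq0$ with $2^i\leq\eps^2G/100$, or $0$ if there is none, so that
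\begin{equation}\label{eq:istar}
\eps^2G\leq200\cdot2^{i^*}.
\end{equation}
The estimate $2^i\sum_{d\in V_i}g(f_d)$ is unbiased and has variance at most $(2^i-1)G$. By Chebyshev's inequality, with probability $0.98$ all estimates with $i\leq i^*$ are $(1\pm\eps)$-approximations. It is therefore enough to recover $f$ on some $V_i$ with $i\leq i^*$.

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Use the levels $i\leq i_0=\lceil\log(n/D)\rceil$. By Lemma~\ref{lem:eta}(c) and~\eqref{eq:istar}, level $\min\{i^*,i_0\}$ contains at most $400D$ items of the support in expectation. With probability $0.9$ it contains at most $k=4000D$.

In an insertion-only stream, take the samples to be nested and keep only the lowest level that has at most $k$ items, as in~\cite{GT}. Its items form a subset of $[n]$, and the partial sums of their frequencies form a subset of $[m]$. Both sets have size at most $k$, so $O(D\log(2m/D))$ bits suffice, including the seed.

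In a turnstile stream, fix a prime $q\in[m^3,2m^3]$ and a random residue $\zeta$. For each level keep, modulo $q$, the sums $\sum_{d\in V_i}f_dd^j$ for $0\leq j<2k$ and the fingerprint $\sum_{d\in V_i}f_d\zeta^d$. Vandermonde matrices are nonsingular, so at most one $k$-sparse vector has these power sums. A wrong candidate matches the fingerprint with probability at most $n/q$, and a right one determines the frequencies because $q>2m$. Use the lowest level whose candidate matches. Each level takes $O(k\log m)$ bits.

For the lower bound let $y=\lceil2m/D\rceil$, $g(x)=\mathbf 1[1\leq x\leq y]$, and $\eps=\eps_0$. Then $\tau\leq\eps_0^{-2}+m/y\leq D$. Take $\lfloor D/6\rfloor$ one-item gadgets, each opened with a binary number $X$ of $\lfloor\log y\rfloor$ digits. The idle continuation adds $y+1$. A probe adds $y+1-v$, where $v$ consists of the known leading digits, then a one, then zeros. All frequencies are at most $2y$, so the stream is valid. With one probe the sum is $\mathbf 1[X<v]$, which reveals the next digit. Apply Lemma~\ref{lem:index}.
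\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AMS} N.~Alon, Y.~Matias, and M.~Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. Syst. Sci.}, 1999.
\bibitem{BC} V.~Braverman and S.~R. Chestnut. Universal sketches for the frequency negative moments and other decreasing streaming sums. arXiv:1408.5096, 2014.
\bibitem{BCWY} V.~Braverman, S.~R. Chestnut, D.~P. Woodruff, and L.~F. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. \emph{PODS}, 2016.
\bibitem{BO} V.~Braverman and R.~Ostrovsky. Recursive sketching for frequency moments. arXiv:1011.2571, 2010.
\bibitem{CIW} J.~Y. Chen, P.~Indyk, and D.~P. Woodruff. Space-optimal profile estimation in data streams with applications to symmetric functions. \emph{ITCS}, 2024.
\bibitem{Freedman} D.~A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 1975.
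\bibitem{GT} P.~B. Gibbons and S.~Tirthapura. Estimating simple functions on the union of data streams. \emph{SPAA}, 2001.
\bibitem{Giles} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 2008.
\bibitem{IW} P.~Indyk and D.~P. Woodruff. Tight lower bounds for the distinct elements problem. \emph{FOCS}, 2003.
\bibitem{KNW} D.~M. Kane, J.~Nelson, and D.~P. Woodruff. An optimal algorithm for the distinct elements problem. \emph{PODS}, 2010.
\bibitem{KN} E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.
\bibitem{MNSW} P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson. On data structures and asymmetric communication complexity. \emph{J. Comput. Syst. Sci.}, 1998.
\bibitem{Morris} R.~Morris. Counting large numbers of events in small registers. \emph{Commun. ACM}, 1978.
\bibitem{NY} J.~Nelson and H.~Yu. Optimal bounds for approximate counting. \emph{PODS}, 2022.
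\bibitem{PSW} R.~Pagh, M.~St\"ockel, and D.~P. Woodruff. Is min-wise hashing optimal for summarizing set intersection? \emph{PODS}, 2014.
\bibitem{RG} C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 2015.
\bibitem{SY} P.~Sawettamalya and H.~Yu. Gap-majority lemmas in communication complexity. arXiv:2607.07396, 2026.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:probe}}\label{app:probe}

By the Gilbert--Varshamov bound there is a code $\mathcal C\subseteq\Sigma^r$ of distance at least $r/4$ with $|\mathcal C|\geq2$ and $\log|\mathcal C|=\Omega(r\log|\Sigma|)$. Alice holds independent uniform codewords $X=(X^1,\ldots,X^h)$ and opens copy $i$ with the word $(X^1_i,\ldots,X^h_i)$.

Given $k$ and $X^{<k}$, Bob continues as follows. He marks each copy independently with probability $t/r$. For each marked copy he draws a probe and a fair bit $\chi_i$, and he uses the probe if $\chi_i=1$. All other copies are idle.

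Let $X,X'$ first differ at $k$, and let $G,G'$ be their sums under the same continuation. Given the marks and probes,
\[G-G'=v_0+\sum_{i\text{ marked}}\chi_iv_i,\]
where $v_0$ is fixed and $v_i$ is the signed difference in (ii) for copy $i$. Let $N$ count the marked copies with $|v_i|\geq\delta$. It is a sum of independent indicators with mean $\mu\geq\pi t/4\geq1/8$. The Paley--Zygmund inequality gives $P(N\geq\mu/2)\geq\mu/(4+4\mu)\geq1/36$.

Condition on marks and probes with $N\geq\mu/2$. Then $G-G'$ is a constant plus a Rademacher sum. Its second moment is at least $N\delta^2/4\geq\pi t\delta^2/32$, and its fourth moment is at most three times the square of the second. By Paley--Zygmund again, $|G-G'|\geq\delta\sqrt{\pi t}/12$ with conditional probability at least $3/16$. Overall this has probability at least $1/192$.

By (i) and Markov's inequality, $P(G+G'>800H)\leq1/400$. More than $10^4t$ copies are marked with probability at most $10^{-4}$. In that case let Bob leave every copy idle, so that his stream is always valid. Using (iii), we conclude that with probability at least $1/400$,
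\[|G-G'|>\eps'(G+G'),\]
and then no number is a $(1\pm\eps')$-approximation to both sums.

Take the median of $O(1)$ copies of the algorithm to reduce its failure probability to $1/40000$. For fixed coins of the algorithm, call $X$ \emph{$k$-good} if the output is wrong with probability less than $1/800$ over Bob's continuation. By Markov's inequality, $X$ is $k$-good with probability at least $49/50$. Two $k$-good inputs with the same state and the same $X^{<k}$ must have the same $X^k$, by the previous paragraph. So the state, the coins, and $X^{<k}$ determine $X^k$ with probability at least $49/50$. Fano's inequality gives
\[I(X^k;\text{state}\mid X^{<k},\text{coins})\geq\tfrac12\log|\mathcal C|.\]
Summing over $k$ completes the proof.\qed

\section{Details of the counter}\label{app:counter}

\begin{proof}[Proof of Lemma~\ref{lem:counter}]
For a large constant $C_A$ let
\[\lambda(z)=\frac{\kappa^2\min\{z,Y^2/z\}}{C_A\log^2N}.\]
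The first increment sets $z=1$. Each later increment adds $\lceil\lambda(z)\rceil$ to $z$ with probability $1/\lceil\lambda(z)\rceil$. We store only the number of advances. There are $O(\kappa^{-2}(1+2^i/Y)^2\log^2N)$ possible estimates in $[2^i,2^{i+1})$, which gives the space bound.

The process $z_j-j$ is a martingale. Its next step has absolute value and conditional variance at most $\lceil\lambda(z_j)\rceil-1\leq\lambda(z_j)$. Stop it at the first violation of the claimed inequality. Before that time $j/2\leq z_j\leq2j$, and so $\lambda(z_j)\leq2\lambda(j)$.

Fix $x\leq N$ and let $\theta=\kappa\min\{x,Y\}$. For $j\leq x$ we have $C_A\lambda(j)\log^2N\leq\min\{\theta,\theta^2/j\}$. So up to time $x$ the steps are bounded by $B=2\theta/(C_A\log^2N)$, and the total conditional variance is at most $V=O(\theta^2/(C_A\log N))$. Freedman's inequality~\cite{Freedman} bounds the probability that such a martingale deviates by $\theta$ by
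\[2\exp\Bigl(-\frac{\theta^2}{2V+2B\theta/3}\Bigr)\leq N^{-A-1}.\]
This bounds the probability that the first violation occurs at $x$. Sum over $x\leq N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:moments}}\label{app:moments}

\paragraph{Insertion-only upper bounds.}
We use Proposition~\ref{prop:main} with $\tg=g$. The argument works for every $\eps\leq\eps_0$, and dividing $\eps$ by a constant changes the bounds by a constant factor. So error $O(\eps G)$ suffices. The term $\log n\log2\tau$ is $O(\tau)$, because $\tau=\Omega(n^{a/(1+a)})$.

Let $\theta_r=(2+T/r)^{-2-a}$ and $N_r=\lceil4\theta_r^{-1/a}\rceil$. When $u\leq512s$, the bounds $R\leq u$ and $R=O(T)$ together with~\eqref{eq:jensen} give
\begin{equation}\label{eq:theta}
\sum_r\frac ur\,\theta_r=O\Bigl(\frac{uR^{1+a}}{T^{2+a}}\Bigr)=O\bigl((s/T)^{1+a}\bigr)=O(\eps^2G).
\end{equation}

In the first design, $b_r=\lceil\log(1/\theta_r)\rceil$. The counter counts exactly and stops at $N_r$. It returns $g(x)$ before it stops and $0$ afterwards. It takes $O(b_r)$ bits and has $e_r(x)=\theta_rg(x)$. Hence $\calE_r\leq2\theta_rG$, and~\eqref{eq:theta} verifies the hypothesis of the proposition. The space is $O(\sum_{r\leq R}r\log(2+T/r))$, summed over powers of two. This is $O(T)$ if $n\geq T$ and $O(n\log2\rho)$ otherwise.

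The second design is for $n<T$. Use Lemma~\ref{lem:counter} with $A=4a$, $N=Y=N_r$, and $\kappa=\eps r/u$. Freeze the counter when its estimate $z$ reaches $N/2$. It returns $0$ if frozen and $z^{-a}$ otherwise. Let
\[b_r=\lceil\log(2+n/r)+\log\kappa^{-1}+\log\log N\rceil,\]
so that no level hashes. We claim that one can take $e_r(x)=O(\kappa^2g(x)^2+\theta_rg(x))$.

Suppose $x\leq N$. A counter that does not fail either has error $O(\kappa g(x))$, or is frozen, in which case $x\geq N/3$ and $g(x)=O(\theta_r)$. Failure contributes at most $N^{-4a}\leq\theta_rg(x)$. Suppose next that $x>N$, so $g(x)\leq\theta_r$. The time needed to freeze from any position is stochastically at most the time needed from the start. Hence the counter is unfrozen with probability at most $N^{-4a\lfloor x/N\rfloor}\leq x^{-2a}$, and its mean squared error is at most $2g(x)^2$. This proves the claim.

Now $\sum_r(u/r)\kappa^2Q=O(\eps^2G^2)$, and~\eqref{eq:theta} handles the other term. Since $\log N_r=O(\log(2\rho)\log(2+n/r))$ and $u\leq512n$, the space is $O(n\log(\eps^{-1}\log2\rho))$. We use the better of the two designs.

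\paragraph{Insertion-only lower bounds.}
Lemma~\ref{lem:tau} gives $\Omega(\min\{n,T\})$, so we may assume that $\rho$ exceeds a large constant. Let $\mu=\min\{\rho,1/\eps\}$. Since $\min\{2\rho,\eps^{-1}\log2\rho\}\leq2\mu\log2\rho$, it suffices to prove $\Omega(n\log\mu)$, and also $\Omega(n\log\log\rho)$ when $\log\rho>1/\eps$.

We have $T\leq m$, so $y=\lfloor m/(2n)\rfloor\geq m/(4n)\geq\rho/4$. Therefore
\[\eta_0:=ng(y)\leq4^a\eps^{-2}\rho^{-1-a}.\]
Take $n$ one-item gadgets with $h=1$ and $\Sigma\subseteq[y]$. The opening makes $\alpha$ insertions, the idle continuation makes $y$ more, and the probe is empty. All these streams are valid.

For the first bound let $\Sigma=[K]$, where $K=\lfloor c_a\mu^{1/(2+2a)}\rfloor$ and $c_a$ is small. If $K<2$ then $\mu=O(1)$ and there is nothing more to prove. On $[1,K]$ the derivative of $\alpha^{-a}-(\alpha+y)^{-a}$ is at most $-\delta$, where $\delta=aK^{-1-a}/2$. Take $\pi=1$, $t=\lceil\eta_0\rceil\leq n$, and $H=2t$. Then $\eps^2t\leq\eps^2+4^a\rho^{-1-a}=O(1/\mu)$, so (iii) holds with $\eps'=\eps$ when $c_a$ is small enough. Lemma~\ref{lem:probe} gives $\Omega(n\log\mu)$.

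If $\log\rho>1/\eps$, then $\eta_0\leq\rho^{-a}$. Let $\Delta=\lceil4^{1/a}\rceil$, and let $\Sigma$ consist of the $\Omega(\log\rho)$ powers of $\Delta$ in $[1,\rho/(4\Delta)]$. Each has $g(\alpha)\geq4\eta_0$. With one probe the sum lies in $[g(\alpha),\frac54g(\alpha)]$, and the values $g(\alpha)$ differ by factors of at least $4$. Lemma~\ref{lem:index} gives $\Omega(n\log\log\rho)$.

\paragraph{Turnstile upper bound.}
Use the turnstile sketch of Section~\ref{sec:universal} with levels $i\leq\lceil\log n\rceil$, but give level $i$ the capacity $k_i=\lceil2000\,T2^{-ia/(1+a)}\rceil$. By~\eqref{eq:jensen} and~\eqref{eq:istar}, $s\leq200\,T2^{i^*/(1+a)}$. So level $i^*$ is within its capacity with probability $0.9$. The space is $O(\sum_ik_i\log m)=O(T\log m)$.

\paragraph{Turnstile lower bound.}
Let $y=\lceil m/T\rceil\geq m^{2\gamma/(1+a)}$, $K=\lfloor y^{a/(2+2a)}\rfloor$, and $\Delta=\lfloor y/K\rfloor$. For large $m$ we have $K\geq4$ and $\Delta-1\geq\sqrt y/2$, and so $g(y)\leq g(\Delta-1)\leq1/K$.

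For a small absolute constant $c\geq\eps_0^2$, take $r=\lfloor cT\rfloor$ one-item gadgets with $\Sigma=[K]$ and $h=1$. The opening sets the frequency to $\alpha\Delta$, and the idle continuation adds $y$. The probe adds $1-\alpha^*\Delta$ for a uniform $\alpha^*\in[K]$. The $L^1$ norm is at most $2yr\leq m$.

A probed copy contributes $1$ if $\alpha^*=\alpha$ and at most $1/K$ otherwise. So $EP_1\leq2/K$, and (ii) holds with $\pi=1/K$ and $\delta=1/2$. Let $t=K\lceil c\eps^{-2}\rceil$. The identity $T=\eps^{-2}(m/T)^a$ shows that $t\leq r$ for large $m$, and that $rI\leq c\eps^{-2}$. Thus (i) holds with $H=5c\eps^{-2}$. Since $\delta\sqrt{\pi t}\geq\sqrt c/(2\eps)$, condition (iii) holds with $\eps'=\eps$. Lemma~\ref{lem:probe} gives $\Omega(r\log K)=\Omega(T\log m)$.\qed

\section{Several passes}\label{app:passes}

Sawettamalya and Yu~\cite[Corollary~1.5]{SY} prove the following. Let a $\pm1$-valued two-party function have mean zero under a distribution, and suppose that computing it with probability $0.501$ has internal information cost at least $\mathcal I$. Then estimating the sum of $t$ independent copies to within $0.01\sqrt t$, with probability $0.99$, takes $t(\mathcal I-O(1))$ bits of communication. Unique disjointness on $b$ elements, in which the sets share at most one element, has such a distribution with $\mathcal I=\Omega(b)$; see~\cite[Section~6]{SY}. So the cost is $\Omega(tb)$ once $b$ is at least a constant $b_0$.

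\begin{proposition}
For every decreasing $g$, a $k$-pass insertion-only $(1\pm\eps)$-approximation algorithm uses $\Omega(\tau/k)$ bits.
\end{proposition}
\begin{proof}
We may assume that $\tau$ is large. Take $r$ and $y$ as in Lemma~\ref{lem:tau}, with $c$ small in terms of $b_0$. Let $t=\min\{\lfloor r/b_0\rfloor,\lfloor c\eps^{-2}\rfloor\}$ and $b=\lfloor r/t\rfloor$. Combine $t$ instances of unique disjointness into sets $A,B\subseteq[tb]$. As in~\cite{BC}, Alice inserts $y$ copies of each item of $[tb]\setminus A$ and Bob inserts each item of $B$ once. Then
\[G=(tb-|A|-|B|)g(y)+|B|g(y+1)+|A\cap B|\bigl(1+g(y)-g(y+1)\bigr).\]
By~\eqref{eq:background}, $G\leq t+rg(y)\leq5b_0t$. The players exchange $|A|$ and $|B|$ and simulate $O(1)$ copies of the algorithm. With probability $0.99$ they learn $|A\cap B|$ to within $5b_0\eps t\leq0.005\sqrt t$. If the algorithm uses $S$ bits, this gives $kS+\log r=\Omega(r)$.
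\end{proof}

In particular, the bound $\Theta(T)$ of Theorem~\ref{thm:moments} remains tight for any constant number of passes.

\end{document}
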